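\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,algorithm,algorithmic}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ab}{\bm{A}}
\newcommand{\Cb}{\bm{C}}
\newcommand{\I}{\bm{I}}
\newcommand{\ab}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\eb}{\bm{e}}
\newcommand{\gb}{\bm{g}}
\newcommand{\ub}{\bm{u}}
\newcommand{\vb}{\bm{v}}
\newcommand{\wb}{\bm{w}}
\newcommand{\xb}{\bm{x}}
\newcommand{\yb}{\bm{y}}
\newcommand{\om}{\bm{\omega}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\begin{document}
\title{Adaptive Diagonal Estimation from Quadratic Form Oracles\\ and the Optimal Complexity of Adaptive Sparse Recovery}
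\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many adaptively chosen quadratic forms $\ub^\top\Ab\ub$ are needed to estimate the diagonal of a $d\times d$ matrix.
All diagonal entries can be estimated within $\varepsilon\norm{\Ab}_F$ from $\cO(\min\{d,\varepsilon^{-2}(\log\frac1\varepsilon+\log\log d)\})$ queries.
We prove that this is optimal when $\varepsilon\le(\log d)^{-c}$, for any fixed $c>0$, and otherwise optimal up to a factor $\cO(\log^2\frac1\varepsilon)$.
For diagonal matrices, where queries amount to linear measurements, we determine the complexity up to constant factors.
In particular, adaptive $k$-sparse recovery with the $\ell_2/\ell_2$ guarantee takes
\[
\Theta\left(k+\frac{k\lambda}{\log(2+\min\{k,\lambda\})}\right)\mbox{ measurements},\qquad \lambda=\frac{\log\log d}{\log(2k)} .
\]
This closes the gap between the known bounds $\Omega(k+\log\log d)$ and $\cO(k\log\log(d/k))$, neither of which is tight in general.
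Once $k\ge(\log d)^c$, only $\cO(k)$ measurements are needed.
\end{abstract}

\section{Introduction}

The diagonal of an implicitly given matrix is needed in electronic structure calculations and in the construction of preconditioners.
In zeroth-order optimization the matrix is a Hessian, and function values give access to its quadratic forms but not to its products with vectors.
For this setting, \citet{ye2025} proposed the estimator
\begin{equation}\label{eq:yc}
\gb=\frac1{2N}\sum_{j=1}^N \big(\ub_j^\top\Ab\ub_j\big)\,\big(\ub_j\odot\ub_j-\bm 1\big),
\end{equation}
with independent standard Gaussian vectors $\ub_j$, and bounded its element-wise and norm-wise sample complexities.

The $d$ queries $\eb_i^\top\Ab\eb_i$ return the diagonal exactly.
The question is therefore what can be learned from far fewer queries, when each may depend on the earlier answers.
Write $\xb=\diag(\Ab)$, and let $\xb_{-k}$ be $\xb$ with its $k$ largest entries in magnitude set to zero.
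We consider the element-wise guarantee
\begin{equation}\label{eq:elem}
\max_{i}|g_i-x_i|\le\varepsilon\norm{\Ab}_F ,
\end{equation}
and, for diagonal matrices, the norm-wise guarantee
\begin{equation}\label{eq:normwise}
\norm{\gb-\xb}\le2\norm{\xb_{-k}} .
\end{equation}

For a diagonal matrix, every query is a linear measurement of $\xb$, and every linear measurement is a difference of two queries.
Thus Eq.~\eqref{eq:normwise} is the adaptive sparse recovery problem of \citet{ipw2011}.
Its complexity has remained open, and the same gap appears in Eq.~\eqref{eq:elem}.
We show that both problems are governed by
\begin{equation}\label{eq:Psi}
\Psi(k,d)=k+\frac{k\lambda}{\log(2+\min\{k,\lambda\})},
\qquad\mbox{with}\qquad
\lambda=\lambda(k,d)=\frac{\log\log d}{\log(2k)} .
\end{equation}

\subsection{Literature Review}

Diagonal estimation from matrix-vector products was introduced by \citet{bekas2007} and analyzed by \citet{baston2022}, \citet{hallman2023} and \citet{dharangutte2023}.
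For quadratic forms, the median version of Eq.~\eqref{eq:yc} \citep[Theorem 3]{ye2025} and a union bound give Eq.~\eqref{eq:elem} with $\cO\big((1+\tr(\Ab)^2/\norm{\Ab}_F^2)\,\varepsilon^{-2}\log d\big)$ queries.

The closest work concerns adaptive linear measurements.
\citet{ipw2011} obtained Eq.~\eqref{eq:normwise} with $\cO(k\log\log(d/k))$ measurements, and \citet{nakos2018} improved the dependence on the approximation factor.
\citet{qiu2024} used this approach to estimate sparse gradients from function values.
To our knowledge, the best lower bound with unrestricted adaptivity was $\Omega(k+\log\log d)$ \citep{price2013}.
\citet{kamath2019} proved lower bounds that multiply $k$ by a function of $d$, for a constant number of rounds of adaptivity.
For the element-wise guarantee with linear measurements, \citet{kunsch2024} obtained $\cO(\varepsilon^{-2}(\log\frac1\varepsilon+\log\log d))$.

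Our upper bound for general matrices adapts these algorithms, together with CountSketch \citep{charikar2002}, to quadratic forms.
Our faster algorithm keeps the ratio test and the outer loop of \citet{ipw2011}, and borrows superposition and successive cancellation from multi-user information theory \citep{cover2006}.
The lower bounds use the spike-plus-noise model of \citet{price2013}, the dyadic counting of \citet{patrascu2006}, the leverage score exchange of \citet{cohen2015}, and a testing argument in the style of \citet{castro2014}.

\subsection{Contributions}

Our contributions are as follows.
\begin{enumerate}
\item We give an algorithm in which many searches share each measurement, and old measurements are reused after their largest terms become known.
It achieves Eq.~\eqref{eq:normwise} with $\cO(\Psi(k,d))$ queries.
\item We prove a matching lower bound against all adaptive randomized algorithms.
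This determines the complexity of adaptive sparse recovery for every $k$ and $d$ (Theorem~\ref{thm:norm}).
\item We determine the element-wise complexity for diagonal matrices.
For arbitrary matrices we determine it when $\varepsilon\le(\log d)^{-c}$ or $\varepsilon$ is a small constant.
In between, a gap of $\cO(\log^2\frac1\varepsilon)$ remains (Theorem~\ref{thm:elem}).
\end{enumerate}

\subsection{Notation and Preliminaries}

\paragraph{Notation}
We write $\norm{\cdot}$ for the Euclidean and Frobenius norms, and $\xb_S$ and $\Ab_{S,S}$ for restrictions to an index set $S$.
Logarithms are natural unless indicated, and $d\ge16$.
Implied constants are universal, except in statements that involve a fixed $c>0$.
We assume that $\Ab$ is symmetric, since symmetrization preserves the oracle and the diagonal and does not increase $\norm{\Ab}$.

\paragraph{Query Model}
Algorithms are randomized, adaptive and measurable.
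They use exact real arithmetic and a fixed number of queries, and must succeed with probability at least $2/3$ on every input.
The next proposition relates quadratic forms to linear measurements $\wb^\top\xb$.

\begin{proposition}\label{prop:sim}
For any $\wb\in\RR^d$, two queries give an unbiased estimate $Y$ of $\wb^\top\xb$ with variance at most $2\sum_{i\ne l}|w_iw_l|\Ab_{i,l}^2$.
In particular, $Y$ is exact when $\Ab$ is diagonal.
Suppose that $w_l=\sigma_lc_l$ on a set $S$ and $w_l=0$ elsewhere, with independent random signs $\sigma_l$ and $|c_l|\le B$. Then, for $i\in S$,
\begin{equation}\label{eq:noise}
\EE[Y^2]\le2B^2\norm{\Ab_{S,S}}^2,\qquad
\EE\big[(Y-\sigma_ic_ix_i)^2\big]\le2B^2r_i(S)^2,
\end{equation}
where $r_i(S)^2=\norm{\Ab_{S,S}}^2-x_i^2$.
\end{proposition}

\section{Adaptive Diagonal Estimation}

\subsection{Algorithm Description}

Our main subroutine uses exact linear measurements of $\xb$.
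It receives $K$ disjoint sets of coordinates, called \emph{buckets}, and an integer $B_0\ge1000$.
A coordinate $i$ \emph{dominates} its bucket $U$ if $x_i\ne0$ and $\norm{\xb_{U\setminus\{i\}}}\le B_0^{-25}|x_i|$.
The task is to find the dominating coordinates.

For one bucket, the ratio of two measurements reveals a random digit attached to $i$.
Removing the coordinates with a different digit reduces the noise, so the next digit can be longer.
This takes $\cO(\log\log d)$ stages \citep{ipw2011}.
We let buckets at different stages share measurements, with larger weights for later stages.
Two observations allow the terms to be separated.
First, if $x_i$ is known accurately, a term that carries a digit lies near a known lattice, so it can be rounded and subtracted at once.
Second, a term that measures $x_i$ itself can be subtracted \emph{later}, when its bucket has advanced and $x_i$ is known more accurately.
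The waiting time doubles with each stage, so about $\log K$ stages can share such a measurement.

\paragraph{Parameters}
With $\lambda=\lambda(K,d)$, set
\begin{gather*}
t=2+\big\lfloor\sqrt{\min\{K,\lambda\}}\big\rfloor,\qquad K'=\lceil K/t\rceil,\qquad D=\lceil\log_2(2K')\rceil,\\
t_j=\min\{t,B_j\},\qquad B_{j+1}=B_j^{t_j}\ge B_j^2 .
\end{gather*}
Let $J$ be the least positive integer with $B_J\ge d$.
Cut the \emph{stages} $0,\dots,J-1$ into $\Lambda=\lceil J/D\rceil$ consecutive \emph{blocks} of length at most $D$, numbered from $1$.
Split the buckets into groups $1,\dots,t$ of size at most $K'$, and number the buckets $1,2,\dots$ within each group.

\paragraph{Cells and Sums}
Each coordinate $i$ receives a random sign $\sigma_i$ and uniform digits $h_{j,a}(i)\in\{1,\dots,B_j\}$ for $0\le j\le J$ and $1\le a\le100t_j$, all independent.
A \emph{cell of depth $j$} consists of the coordinates of a bucket with prescribed digits at all stages before $j$.
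Its \emph{leader} is its coordinate of largest $|x_i|$, with ties broken by index.

For each bucket $U$, one measurement gives $\nu=|\bm\gamma^\top\xb_U|$ for an independent standard Gaussian vector $\bm\gamma$.
If $\nu=0$, we discard the bucket and put $\vb=0$.
Otherwise we put $\vb=\xb_U/\nu$.
For a cell $S$ of this bucket, define the linear functionals
\begin{equation*}
z(S)=\sum_{i\in S}\sigma_iv_i,\qquad z_{j,a}(S)=\sum_{i\in S}h_{j,a}(i)\,\sigma_iv_i .
\end{equation*}
Each bucket maintains a current cell $S$, initially the whole bucket.
The procedure is listed in Algorithm~\ref{alg:loc}.
Instructions for nonexistent or discarded buckets, and for nonexistent stages, are skipped.
A discarded bucket has $\hat z=0$.

\begin{algorithm}[t]
\caption{Pipelined Location}\label{alg:loc}
\begin{small}
\begin{algorithmic}[1]
\STATE {\bf Input:} $K$ disjoint buckets and an integer $B_0\ge1000$.
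\FOR{epoch $e=2,\dots,\Lambda+t$}
\STATE Group $g$ works on block $e-g$ if this block exists, and is idle otherwise.
\FOR{round $s=1-2^D,\dots,K'$}
\STATE {\bf Settle.} In each working group, measure $\hat z=z(S)$ for bucket $s$ alone.
\STATE {\bf Read.} In each working group and for each $r\ge1$, bucket $s+2^{r-1}$ reads the $r$-th last stage $j$ of the block. It takes the measurement in which it posted this stage and, for each term of a stage $j'>j$, subtracts $B_{j'}^{16}\hat z$, using the $\hat z$ of that term's bucket. Division by $B_j^{16}$ gives its reading $\tilde z$. The bucket is discarded if $|\tilde z|<2/B_j$.
\STATE {\bf Refine.} For each parity and each $a\le100t$, measure the sum $y$ of $B_j^7z_{j,a}(S)$ over the surviving readers, from all groups, whose stage $j$ has this parity and satisfies $a\le100t_j$. In order of decreasing stage, each of them rounds $y/(B_j^7\tilde z)$ to the nearest integer $\hat h_a$ and updates $y\gets y-B_j^7\hat h_a\tilde z$. Afterwards, each sets $S\gets\{i\in S: h_{j,a}(i)=\hat h_a\mbox{ for all }a\}$.
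\STATE {\bf Post.} In each working group and for each $r\ge1$, bucket $s+2^r$ posts the $r$-th last stage $j$ of the block. For each group and each parity of $j$, measure the sum of the posted terms $B_j^{16}z(S)$.
\ENDFOR
\ENDFOR
\STATE {\bf Output:} every $i$ such that a surviving bucket has $S=\{i\}$.
\end{algorithmic}
\end{small}
\end{algorithm}

To see that the schedule is feasible, consider bucket $q$ and the $r$-th last stage of a block.
The bucket posts this stage in round $q-2^r$ and reads it in round $q-2^{r-1}$.
The higher terms of that measurement belong to buckets $q-2^r+2^{r'}$ with $1\le r'<r$.
They settle no later than round $q-2^{r-1}$, as required.

\begin{lemma}\label{lem:loc}
Algorithm~\ref{alg:loc} makes $\cO(\Psi(K,d))$ linear measurements and outputs at most $K$ coordinates.
Each coordinate that dominates its bucket is output with probability at least $1-2B_0^{-1/2}$.
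\end{lemma}

Our estimators form buckets by hashing and locate their dominating coordinates.
They query $g_i=\eb_i^\top\Ab\eb_i$ at the coordinates found, and set $g_i=0$ elsewhere.

\subsection{Sample Complexity}

We begin with the element-wise guarantee.

\begin{theorem}\label{thm:elem}
There is a constant $\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$ and $k=\lceil\varepsilon^{-2}\rceil$.
For diagonal matrices, the least number of queries that achieves Eq.~\eqref{eq:elem} is
\begin{equation}\label{eq:Nd}
\Theta\big(\min\{d,\;k\log k+\Psi(k,d)\}\big).
\end{equation}
For arbitrary matrices, it is at least this number and at most
\begin{equation}\label{eq:Ng}
\cO\big(\min\{d,\;k\log k+k\log\log d\}\big).
\end{equation}
\end{theorem}

Compared with the bound for Eq.~\eqref{eq:yc}, the trace disappears and $\log d$ is replaced by $\log k+\log\log d$.
When $\varepsilon\le(\log d)^{-c}$, the complexity for arbitrary matrices is $\Theta(\min\{d,\varepsilon^{-2}\log\frac1\varepsilon\})$.
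Since $\Psi(k,d)=\Omega(k\log\log d/\log^2(2k))$, Eq.~\eqref{eq:Nd} and Eq.~\eqref{eq:Ng} always agree up to a factor $\cO(\log^2\frac1\varepsilon)$.

Next, we give the complexity of the norm-wise guarantee.

\begin{theorem}\label{thm:norm}
Let $1\le k\le d$.
The least number of adaptive linear measurements that achieves Eq.~\eqref{eq:normwise} for every $\xb\in\RR^d$ is $\Theta(\Psi(k,d))$.
The same holds for quadratic form queries to a diagonal matrix.
Moreover, for $0<\eta\le1$, one can achieve $\norm{\gb-\xb}^2\le(1+\eta)\norm{\xb_{-k}}^2$ with $\cO(\Psi(k/\eta,d))$ measurements.
\end{theorem}

Two ranges show how Theorem~\ref{thm:norm} differs from the earlier bounds:
\begin{equation*}
\Psi(k,d)=\Theta(k)\quad\mbox{if }k\ge(\log d)^c,
\qquad\quad
\Psi(k,d)=\Theta\left(\frac{k\log\log d}{\log^2(2k)}\right)\quad\mbox{if }k\le\log\log d .
\end{equation*}
In the first range, finding the large coordinates costs only a constant factor more than reading them at known positions.
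A directional derivative is a linear measurement of the gradient, so the theorem also applies to sparse gradient estimation.

\section{Sample Complexity Analysis}

We first prove Lemma~\ref{lem:loc} and derive the upper bounds.
We then bound the cost of locating $k$ spikes from below and derive the lower bounds.

\subsection{Accuracy of Pipelined Location}

A bucket is \emph{tame at level $j$}, for $0\le j\le J$, if the following two conditions hold for all $a$.
\begin{enumerate}
\item[(T1)] Every nonempty cell $S$ of depth $j$, with leader $i$, satisfies
$|z(S)-\sigma_iv_i|\le B_j^{-20}$ and $|z_{j,a}(S)-h_{j,a}(i)\sigma_iv_i|\le B_j^{-20}$.
\item[(T2)] Every cell $S$ of depth $j'<j$ satisfies $|z(S)|\le B_j^2$ and $|z_{j',a}(S)|\le B_{j'}B_j^2$.
\end{enumerate}
These conditions concern all cells, so they do not depend on the decisions of the algorithm.

\begin{lemma}\label{lem:tame}
For $j\ge1$, each bucket is tame at level $j$ with probability at least $1-3/B_j$.
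The same holds for $j=0$ if the bucket has a dominating coordinate.
\end{lemma}
\begin{proof}
We may assume that $\xb_U\neq0$.
Then $1/\norm{\vb}$ is the absolute value of a standard Gaussian variable, so $\PP\{\norm{\vb}>B_j\}\le1/B_j$.
Condition on a value of $\nu$ with $\norm{\vb}\le B_j$.

A cell $S$ with leader $i(S)$ satisfies
\[
\sum_{l\ne l'\in S}v_l^2v_{l'}^2=\sum_{l\in S}v_l^2\big(\norm{\vb_S}^2-v_l^2\big)\ge\norm{\vb_{S\setminus\{i(S)\}}}^4 .
\]
For $j\ge1$, two coordinates share a cell of depth $j$ with probability at most $B_{j-1}^{-100t_{j-1}}=B_j^{-100}$.
Summing over the cells of depth $j$ gives
\[
\EE\sum_S\norm{\vb_{S\setminus\{i(S)\}}}^4\le B_j^{-100}\norm{\vb}^4\le B_j^{-96}.
\]
For $j=0$, the same bound follows from domination.
Each cell contributes at most $101B_j$ errors to (T1).
Given the digits, each error is a Rademacher sum with fourth moment at most $3B_j^4\norm{\vb_{S\setminus\{i(S)\}}}^4$.
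By Markov's inequality, (T1) fails with probability at most $303B_j^{5-96+80}\le1/B_j$.

Finally, sum $z(S)^2+\sum_az_{j',a}(S)^2/B_{j'}^2$ over all cells of all depths $j'<j$.
The expectation is at most $101\sum_{j'<j}B_{j'}\norm{\vb}^2\le B_j^3$.
Hence (T2) fails with probability at most $1/B_j$.
\end{proof}

Consider a pair $(U,j)$ of a bucket and a stage.
Its \emph{neighbors} are the other pairs that the schedule places in the same Post measurement or the same Refine measurements, whether or not their buckets have been discarded.
The neighbors are deterministic.
There are at most two at each stage $j'$, and $j'-j$ is even and nonzero.

We call $(U,j)$ \emph{clean} if $U$ was discarded before stage $j$, or if all of the following hold:
its cell at stage $j$ has a leader $i$;
the bucket is tame at all levels $j,\dots,J$ and is never discarded;
it decodes the digits of $i$ at all stages from $j$ on;
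and its reading at stage $j$ satisfies
\begin{equation}\label{eq:read}
|\tilde z-\sigma_iv_i|\le4B_j^{-10}.
\end{equation}
We call $(U,j)$ \emph{safe} if $U$ and the buckets of its lower neighbors are tame at level $j$, and its higher neighbors are clean.
For $j=J$, safe means tame at level $J$.

\begin{lemma}\label{lem:safe}
(a) Suppose that $(U,j)$ is safe and $U$ reaches stage $j<J$.
Then Eq.~\eqref{eq:read} holds for the leader $i$ of its cell, where $\sigma_iv_i$ means $0$ for an empty cell.
If $U$ survives this stage, then $|v_i|\ge1/B_j$ and $U$ decodes the digits of $i$.

(b) If $1\le j<J$ and $(U,j')$ is safe for all $j'\ge j-1$, then $(U,j)$ is clean.
\end{lemma}
\begin{proof}
(a) Consider the Post measurement.
For a higher term of stage $j'$, cleanness implies that the posted sum and $\hat z$ are both within $B_{j'}^{-20}$ of the same signed leader value.
After subtraction, the higher terms therefore leave at most $\sum_{j'>j}2B_{j'}^{-4}\le1$.
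By (T2) and $B_{j-2}\le B_j^{1/4}$, the lower terms, if there are any, total at most $2B_{j-2}^{16}B_j^2\le2B_j^6$.
Thus $|\tilde z-z(S)|\le3B_j^{-10}$, and (T1) gives Eq.~\eqref{eq:read}.
If $|\tilde z|\ge2/B_j$, it follows that $|v_i|\ge1/B_j$.

Now consider a Refine measurement. By (T1) and Eq.~\eqref{eq:read},
\[
|z_{j,a}(S)-h_{j,a}(i)\tilde z|\le5B_j^{-9}.
\]
The same inequality holds for each higher term, whose digit is decoded correctly.
So the higher terms leave at most $\sum_{j'>j}5B_{j'}^{-2}\le1$.
The lower terms total at most $2B_{j-2}^8B_j^2\le2B_j^4$.
When the turn of $U$ comes, we thus have $|y/B_j^7-h_{j,a}(i)\tilde z|\le4B_j^{-3}<|\tilde z|/2$.
Rounding returns $h_{j,a}(i)$.

(b) If $U$ reaches stage $j$, then it survived stage $j-1$.
By (a), it kept the leader $i$ of that stage, and $|v_i|\ge1/B_{j-1}$.
This coordinate leads every smaller cell that contains it.
Since $1/B_{j-1}-4B_{j'}^{-10}\ge2/B_{j'}$ for $j'\ge j$, repeated application of (a) proves the claim.
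\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loc}]
There are fewer than $\Lambda+t$ epochs, each with at most $5K'$ rounds of at most $203t$ measurements.
Since $t\le3\sqrt K$, we have $tK'\le4K$ and $D=\Omega(\log(2K))$.
Also $B_j\ge t$ for $j\ge t$, so $J\le t+\log_t\log_2d+1$.
Including the $K$ normalizations, the total is $\cO(K(t+\lambda/\log t))$.
This is $\cO(\Psi(K,d))$, because $t\le2+\sqrt\lambda$ and $\log t=\Theta(\log(2+\min\{K,\lambda\}))$.

For $j\ge1$, let $\pi_j$ be the maximum over $U$ of the probability that $(U,j)$ is not safe.
There are at most $j$ lower neighbors.
A higher neighbor has stage $j'\ge j+2$.
By Lemma~\ref{lem:safe}(b), it is clean unless its bucket is unsafe at some level $j''\ge j'-1>j$.
This strict inequality is the reason for separating the parities.
Lemma~\ref{lem:tame} and a union bound give
\[
\pi_j\le\frac{3(j+1)}{B_j}+2\sum_{j''>j}(j''-j)\,\pi_{j''}.
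\]
If $\pi_{j''}\le B_{j''}^{-1/2}$ for all $j''>j$, the last term is at most $3/B_j$, and then $\pi_j\le(3j+6)/B_j\le B_j^{-1/2}$.
By downward induction, $\pi_j\le B_j^{-1/2}$ for all $j\ge1$.

Let $i$ dominate $U$.
The same calculation shows that $(U,0)$ is safe except with probability $B_0^{-1/2}$.
Since $|v_i|\ge\norm{\vb}/2$, we have $|v_i|\ge3/B_0$ except with probability $36/B_0^2\le1/B_0$.
The cell of $i$ at depth $J$ is $\{i\}$ except with probability $dB_J^{-100}\le1/B_0$.
If these two events hold and all pairs $(U,j)$ are safe, then Lemma~\ref{lem:safe}(a) shows that $i$ is output.
The failure probability is at most $\sum_{j\ge0}B_j^{-1/2}+2/B_0\le2B_0^{-1/2}$.
\end{proof}

\subsection{Upper Bounds}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:elem}]
The bound $d$ is trivial, and we may normalize $\norm{\Ab}=1$ in the analysis.
Call $i$ heavy if $x_i^2>1/k$.
There are fewer than $k$ heavy coordinates, and it suffices to find a set of $\cO(k)$ coordinates that contains them.

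\emph{Selecting buckets.}
Put $B_0=10^4k^2$ and hash the coordinates uniformly into $P=100k^2B_0^{50}$ buckets.
The bucket $U$ of $i$ satisfies $\EE[r_i(U)^2]\le1/P$.
Hence, with probability at least $0.99$, every heavy $i$ satisfies
\begin{equation}\label{eq:iso}
r_i(U)^2\le B_0^{-50}/k\le B_0^{-50}x_i^2 .
\end{equation}
Condition on such buckets, and call a bucket light if $\norm{\Ab_{U,U}}^2\le1/(100k)$.
Fewer than $100k$ buckets are not light.

Merge the buckets at random into $100k$ sets, and estimate a randomly signed sum over each set by Proposition~\ref{prop:sim}.
Let $Y_U$ be the estimate for the set containing $U$.
By Eq.~\eqref{eq:noise}, $\EE[Y_U^2]\le0.04/k$ if $U$ is light, and $\EE[(Y_U-\sigma_ix_i)^2]\le0.04/k$ if $U$ contains a heavy $i$.
Thus, with probability at least $0.84$, $|Y_U|$ is below $1/(2\sqrt k)$ in the first case and above it in the second.
Score each bucket by the median of $|Y_U|$ over $\cO(\log P)$ independent repetitions, and keep the $100k$ buckets with the highest scores.
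With probability at least $0.99$, they contain all heavy coordinates.
This costs $\cO(k\log k)$ queries.

\emph{Diagonal matrices.}
Run Algorithm~\ref{alg:loc} on the selected buckets.
By Eq.~\eqref{eq:iso} and Lemma~\ref{lem:loc}, it finds all heavy coordinates except with probability $2kB_0^{-1/2}=0.02$.
By Lemma~\ref{lem:psi}, its cost is $\cO(\Psi(k,d))$.

\emph{Arbitrary matrices.}
Treat each selected bucket separately, starting from $S=U$ and $B=B_0$.
In one step, draw fresh signs and seven fresh digits $h_a(l)\in\{1,\dots,B\}$ for each $l\in S$.
Estimate $\sum_{l\in S}\sigma_lx_l$ by $Y_0$ and $\sum_{l\in S}h_a(l)\sigma_lx_l$ by $Y_a$.
Keep the coordinates whose digits equal the rounded ratios $Y_a/Y_0$, or none if $Y_0=0$.
Stop if $B\ge d$, and otherwise replace $B$ by $B^2$.

Suppose that a heavy $i$ lies in $S$ and $r_i(S)\le B^{-3}|x_i|$, as is true initially.
By Eq.~\eqref{eq:noise}, except with probability $1024B^{-4}\le1/B$, we have
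\[
|Y_0-\sigma_ix_i|\le\frac{|x_i|}{8B},\qquad |Y_a-h_a(i)\sigma_ix_i|\le\frac{|x_i|}8\quad(a=1,\dots,7).
\]
Then all seven ratios round to the digits of $i$.
The set $S'$ of coordinates with these digits satisfies $\EE[r_i(S')^2]\le B^{-13}x_i^2$.
So $r_i(S')\le(B^2)^{-3}|x_i|$ except with probability $1/B$.
In the last step, $S'=\{i\}$ except with probability $dB^{-7}\le1/B$.
Each heavy coordinate is therefore found with probability at least $1-4/B_0$, using $\cO(\log\log d)$ queries per bucket.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:norm}]
Let $\tau=\norm{\xb_{-k}}$, $B_0=10^4$, $C=100B_0^{50}$ and $K=\lceil20Ck/\eta\rceil$.
Make one pass for each $s=0,1,\dots$ with $10^s\le10k$.
In pass $s$, hash the coordinates not yet found into $K_s=\lceil K/2^s\rceil$ buckets, run Algorithm~\ref{alg:loc}, and measure its outputs exactly.
By Lemma~\ref{lem:psi}, the total cost is $\cO\big(\sum_s2^{-s}(s+1)^2\Psi(K,d)\big)=\cO(\Psi(k/\eta,d))$.

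For the analysis, let $H_0$ be the support of $\xb-\xb_{-k}$.
In pass $s$, \emph{abandon} those $i\in H_s$ with $x_i^2<C\tau^2/K_s$.
Let $H_{s+1}$ consist of the elements of $H_s$ that are neither abandoned nor found.
Suppose that $|H_{s'}|\le10k/10^{s'}$ for all $s'\le s$.
Then the coordinates abandoned so far have squared norm at most
\[
\sum_{s'\ge0}\frac{10k}{10^{s'}}\cdot\frac{2^{s'}C\tau^2}{K}\le\eta\tau^2 .
\]
Consider $i\in H_s$ that is not abandoned.
It shares a bucket with another element of $H_s$ with probability at most $|H_s|/K_s\le0.02$.
The coordinates outside $H_s$ that are not yet found have squared norm at most $2\tau^2$.
Their share of the bucket of $i$ exceeds $100\tau^2/K_s$ with probability at most $0.02$.
If neither event occurs, $i$ dominates its bucket and is found with probability at least $0.98$.
Hence the conditional expectation of $|H_{s+1}|$ is at most $|H_s|/10$.

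It follows that $10^s|H_s|$, stopped when it exceeds $10k$, is a nonnegative supermartingale that starts at a value at most $k$.
With probability at least $0.9$, it never exceeds $10k$.
In that case the final set $H_s$ is empty, and $\norm{\gb-\xb}^2\le(1+\eta)\tau^2$.
\end{proof}

\subsection{Cost of Locating Spikes}

Put $n=\lfloor d/k\rfloor$ and $\Gamma=10^5n$.
Split the first $kn$ coordinates into $k$ segments of length $n$, and set the remaining coordinates to zero.
On $\RR^{kn}$, consider
\begin{equation}\label{eq:hard}
\xb=\om+\sqrt\Gamma\sum_{p=1}^k\xi_p\eb_{I_p},
\end{equation}
where $\om\sim\cN(0,\I)$, $\xi_p\sim\cN(0,1)$, and $I_p$ is uniform in segment $p$, all independently.
The proof relies on the heights $\xi_p$ being unknown real numbers.

\begin{lemma}\label{lem:spike}
There is a constant $\lambda_0$ with the following property.
Suppose that $\lambda=\lambda(k,d)\ge\lambda_0$, and that an algorithm makes $N$ linear measurements of the vector in Eq.~\eqref{eq:hard} and outputs guesses $\hat I_p$ with $\EE\,\#\{p:\hat I_p=I_p\}\ge k/2$.
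Then $N=\Omega(\Psi(k,d))$.
\end{lemma}

We first set up the proof.
We may assume that $N\le k\lambda$ and, by fixing the seed, that the algorithm is deterministic.
Append the $k$ measurements $\eb_{\hat I_p}$, and pad their total number to a power of two $m\le2(N+k)$.
Put
\[
t=2+\min\{k,\lambda\},\qquad J=\Big\lfloor\frac{\log\log d}{4\log t}\Big\rfloor,\qquad \theta_\ell=t^\ell\sqrt{\log d}\quad(0\le\ell\le J).
\]
In this subsection, $t$ and $J$ have these values.
Note that $2k\le(\log d)^{1/\lambda_0}$.
For a sufficiently large $\lambda_0$, we therefore have $k,m,J\le(\log d)^{1/10}$ and
\begin{equation}\label{eq:small}
J\ge\frac{\log\log d}{8\log t},\qquad e^{\theta_J}\le\Gamma,\qquad 10^5km\le e^{\theta_0/2},\qquad (m+2)^{k(J+2)}\le e^{\theta_0}.
\end{equation}

Apply Gram--Schmidt as the measurements are made, replacing a dependent vector by a new orthogonal one.
We may then assume that the measurement vectors $\wb_1,\dots,\wb_m$ are orthonormal.
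Here $y_s=\wb_s^\top\xb$, and $\wb_s$ is a function of $y_1,\dots,y_{s-1}$.
Define
\[
\ab_p^{s}=\sqrt\Gamma\,\big(\wb_1(I_p),\dots,\wb_s(I_p)\big)^\top\in\RR^s,\qquad G_p(s)=\norm{\ab_p^s}^2 .
\]
If $\hat I_p=I_p$, then $G_p(m)=\Gamma$.

For the analysis, let $R\subseteq\{1,\dots,k\}$ be a uniformly random subset, independent of everything else.
For $p\notin R$, define
\begin{equation}\label{eq:rho}
\rho_p(s)=(\ab_p^s)^\top\Big(\I+\sum_{q\in R}\ab_q^s(\ab_q^s)^\top\Big)^{-1}\ab_p^s
=\min_{\bm c}\Big\{\norm{\bm c}^2+\Big\|\ab_p^s-\sum_{q\in R}c_q\ab_q^s\Big\|^2\Big\}.
\end{equation}
This is the signal-to-noise ratio of spike $p$ when the spikes in $R$ count as noise.
The second expression shows that $\rho_p(s)$ is nondecreasing in $s$ and at most $G_p(s)$.
We set $\rho_p(0)=G_p(0)=0$.

Let $T_{p,\ell}$ be the first $s$ with $G_p(s)\ge e^{\theta_\ell}$, or $m+1$ if there is none.
A \emph{crossing} is a pair $(p,\ell)$ with $p\notin R$, $0\le\ell<J$ and $T_{p,\ell+1}\le m$.
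The expected number of crossings is at least $kJ/4$.
A crossing is \emph{loud} if $\rho_p(T_{p,\ell+1}-1)\ge e^{2\theta_\ell}$, and \emph{quiet} otherwise.
We bound the loud crossings by counting dimensions, and the quiet ones by a change of measure.

\begin{lemma}\label{lem:loud}
The expected number of loud crossings is at most $6m\log(2k)$.
\end{lemma}
\begin{proof}
Condition on everything except $R$.
Fix a window $W=\{s_0+1,\dots,s_1\}$ and put $\kappa_p=1+G_p(s_0)$.
Say that $p\notin R$ \emph{uses} $W$ if $\rho_p(s_1)>5k\kappa_p$.
Let $\bb_p\in\RR^{|W|}$ be the restriction of $\ab_p^{s_1}/\sqrt{\kappa_p}$ to $W$.

Suppose that $\bb_p=\sum_{q\in R}\alpha_q\bb_q$ with $\norm{\bm\alpha}\le1$, and take $c_q=\alpha_q\sqrt{\kappa_p/\kappa_q}$ in Eq.~\eqref{eq:rho}.
Then $\norm{\bm c}^2\le\kappa_p$.
The residual vanishes on $W$, and its first $s_0$ entries have norm at most $(1+\sqrt k)\sqrt{\kappa_p}$.
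So $p$ does not use $W$.
By Lemma~\ref{lem:lev}, the expected number of spikes that use $W$ is at most $\min\{k,2|W|\}$.

For a loud crossing, $\rho_p\le G_p$ shows that the interval $\{T_{p,\ell},\dots,T_{p,\ell+1}-1\}$ is nonempty.
Assign to it the smallest dyadic window $W$ that contains it.
Then $G_p(s_0)<e^{\theta_\ell}$ and $\rho_p(s_1)\ge e^{2\theta_\ell}$, so $p$ uses $W$.
For a fixed $p$, these intervals are disjoint.
They receive distinct windows, because an interval contains both middle points of its window unless that window is a single point.
The expected number of loud crossings is thus at most
\[
\sum_{w=1,2,4,\dots,m}\frac mw\min\{k,2w\}\le2m(\log_2k+2)\le6m\log(2k).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:quiet}
The expected number of quiet crossings is at most $8m\min\{J,5k\}/t+kJ/50$.
\end{lemma}
\begin{proof}
Condition on $R$.
Put $\yb^s=(y_1,\dots,y_s)^\top$ and $\Cb_s=\I+\sum_p\ab_p^s(\ab_p^s)^\top$.
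By Lemma~\ref{lem:gauss}, applied conditionally on $I_1,\dots,I_k$, the event
\[
\mathcal E=\big\{(\yb^s)^\top\Cb_s^{-1}\yb^s\le100m\mbox{ for all }s\le m\big\}
\]
has probability at least $0.99$.

\emph{Patterns.}
Fix $\ell<J$.
For $p\notin R$, let $\tau_p$ be the first $s$ with $\rho_p(s)\ge e^{2\theta_\ell}$ or $G_p(s)\ge e^{\theta_{\ell+1}}$, or $m+1$ if there is none.
For $p\in R$, let $\tau_p=0$.
The quiet crossings at level $\ell$ correspond to the set
\[
F_\ell=\{p\notin R:\tau_p=T_{p,\ell+1}\le m\}.
\]
If $\tau_p>s$, let $\ell_p(s)\le\ell+1$ be the least $\ell'$ with $T_{p,\ell'}>s$.
Define
\[
\beta_{s,\ell}=\max\Big(\{\theta_0\}\cup\big\{\theta_{\min\{\ell_p(s),\ell\}}:\tau_p>s\big\}\Big).
\]
Every $p$ with $\tau_p>s$ satisfies $\rho_p(s)\le e^{2\beta_{s,\ell}}$.
This follows from $\rho_p\le G_p$ if $\ell_p(s)\le\ell$, and from the definition of $\tau_p$ otherwise.

The \emph{pattern} is the list of all $\tau_p$ and all $T_{p,\ell'}$.
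It determines $F_\ell$ and the numbers $\beta_{s,\ell}$.
By Eq.~\eqref{eq:small}, there are at most $e^{\theta_0}$ patterns.

\emph{Probability of one pattern.}
Fix a possible pattern, so that $\tau_p$, $F_\ell$ and $\beta_s=\beta_{s,\ell}$ are now constants.
Put
\[
\Cb'_s=\I+\sum_{p:\,\tau_p\le s}\ab_p^s(\ab_p^s)^\top\preceq\Cb_s .
\]
Let $\mu_s$ and $\varsigma_s^2$ be the conditional mean and variance of the last coordinate of $\cN(0,\Cb'_s)$, given that the other coordinates equal $\yb^{s-1}$.
They depend only on $\yb^{s-1}$ and on the $I_p$ with $\tau_p\le s$.

The sum defining $\Cb'_s$ includes all of $R$.
Thus, when the fixed pattern occurs, $\Cb_s\preceq(1+ke^{2\beta_s})\Cb'_s$.
If $\mathcal E$ also occurs, then
\begin{equation}\label{eq:box}
\frac{(y_s-\mu_s)^2}{\varsigma_s^2}\le(\yb^s)^\top(\Cb'_s)^{-1}\yb^s\le100m(1+ke^{2\beta_s})\le e^{4\beta_s}.
\end{equation}

Define a reference law $\QQ$ under which the $I_p$ have their original law, and each $y_s$ in turn is uniform on the interval $\mu_s\pm e^{2\beta_s}\varsigma_s$.
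Under the true law, given the locations and the past, $y_s$ is Gaussian with variance $1/(\Cb_s^{-1})_{s,s}\ge\varsigma_s^2$.
On the interval, its density is therefore at most $e^{2\beta_s}$ times the uniform density.
By Eq.~\eqref{eq:box},
\[
\PP\{\mathcal E\mbox{ and the pattern occur}\}\le e^{2\sum_s\beta_s}\;\QQ\big\{G_p(\tau_p)\ge e^{\theta_{\ell+1}}\mbox{ for all }p\in F_\ell\big\}.
\]

Under $\QQ$, for each $p\in F_\ell$, we may postpone drawing $I_p$ until $\wb_1,\dots,\wb_{\tau_p}$ are determined and just before $y_{\tau_p}$ is drawn.
Given everything drawn earlier, $G_p(\tau_p)$ then has mean at most $\Gamma m/n=10^5m$.
Applying Markov's inequality successively and using Eq.~\eqref{eq:small}, we obtain
\[
\PP\{\mathcal E\mbox{ and the pattern occur}\}\le\exp\Big(2\sum_s\beta_s-\tfrac12|F_\ell|\,\theta_{\ell+1}\Big).
\]
If $|F_\ell|\theta_{\ell+1}>8\sum_s\beta_s$, this is at most $e^{-2\theta_0}$.

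\emph{Summing over levels.}
Take a union bound over patterns and levels.
Except with probability $0.01+Je^{-\theta_0}\le0.02$,
\[
\sum_{\ell<J}|F_\ell|\le\frac8t\sum_{s=1}^m\sum_{\ell<J}\frac{\beta_{s,\ell}}{\theta_\ell}.
\]
For fixed $s$, each ratio is at most $1$, so the inner sum is at most $J$.
We can also bound the maximum in $\beta_{s,\ell}$ by a sum.
The value $\theta_0$ then contributes at most $2$.
Spike $p$ enters only at levels $\ell\ge\ell_p(s)-1$, and contributes at most $1+1+t^{-1}+t^{-2}+\dots\le3$.
Hence the inner sum is at most $\min\{J,5k\}$.
On the exceptional event there are at most $kJ$ crossings, which completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spike}]
Lemmas~\ref{lem:loud} and~\ref{lem:quiet} give
\[
\frac{kJ}4\le6m\log(2k)+\frac{8m\min\{J,5k\}}t+\frac{kJ}{50}.
\]
One of the first two terms on the right is at least $kJ/10$.
If it is the first, then $m=\Omega(kJ/\log(2k))$.
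If it is the second, then $m\ge t\max\{k,J/5\}/80$, which is $\Omega(k\lambda)$ for $\lambda\le k$ and $\Omega(kJ)$ for $k<\lambda$.
In every case, $m=\Omega(k\lambda/\log t)$ by Eq.~\eqref{eq:small}.
Finally, $N\ge m/2-k$, and $\lambda/\log t\ge\lambda/\log(2+\lambda)$ exceeds any required constant when $\lambda_0$ is large.
Hence $N=\Omega(\Psi(k,d))$.
\end{proof}

\subsection{Lower Bounds}

For a diagonal matrix, $\ub^\top\Ab\ub=(\ub\odot\ub)^\top\xb$.
It therefore suffices to prove lower bounds for linear measurements.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:norm}]
A standard Gaussian vector supported on $k$ fixed coordinates must be recovered exactly, which requires $N\ge k$.
This settles the case $\lambda<\lambda_0$.

Otherwise, use Eq.~\eqref{eq:hard}, and let $\hat I_p$ maximize $|g_i|$ in segment $p$.
Let $M=\{p:\hat I_p\ne I_p\}$.
For $p\in M$, the squared distance on segment $p$ between $\gb$ and $\xb-\om$ is at least $\Gamma\xi_p^2/2$.
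When the algorithm succeeds, $\norm{\gb-(\xb-\om)}\le3\norm{\om}$. Thus
\begin{equation}\label{eq:miss}
\EE\Big[\bm 1_{\rm success}\sum_{p\in M}\Gamma\xi_p^2\Big]\le18kn .
\end{equation}
Separating the spikes with $|\xi_p|<1/12$ gives
\[
\EE|M|\le\frac k3+\frac k{12}+\frac{144\cdot18kn}\Gamma<\frac k2 .
\]
The result follows from Lemma~\ref{lem:spike}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:elem}]
We first prove $N=\Omega(\min\{d,k\log k\})$.
By increasing $\varepsilon$ if necessary, we may assume that $d\ge k\log k$.
If this is impossible with $\varepsilon\le\varepsilon_0$, then $d$ is bounded and $N\ge1$ suffices.
We may also assume that $N\le d$ and that the measurement vectors are orthonormal.

Put $\mu=20\varepsilon\sqrt d$ and $b=\lfloor\varepsilon^{-2}/100\rfloor$.
For $|S|\le b$, consider $\xb=\om+\mu\bm1_S$ with $\om\sim\cN(0,\I_d)$.
We have $\varepsilon^2d\ge d/k\ge\frac12\log d$.
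So, with probability at least $0.95$, both $\norm{\om}\le2\sqrt d$ and $\norm{\om}_\infty\le\mu/4$.
In that case $\varepsilon\norm{\xb}\le\mu/5$.
Hence $\hat S=\{i:g_i>\mu/2\}$ equals $S$ with probability at least $0.6$.

Choose a uniform set $T$ of size $b-1$ and a uniform $i\notin T$.
Compare the joint laws of $T$, $i$, the seed and the answers in the two experiments $S=T$ and $S=T\cup\{i\}$.
The event $\hat S=T$ has probability at least $0.6$ in the first experiment.
It has probability at most $1/b$ in the second, because given $S$, the element $i$ is uniform in $S$ and independent of the output.
In the first experiment, $i$ is independent of the measurement vectors given $T$.
Data processing and the chain rule for the relative entropy of the first law with respect to the second give
\[
0.6\log b-\log2\le\frac{\mu^2}2\,\EE\sum_{s=1}^N\wb_s(i)^2\le\frac{\mu^2N}{2(d-b+1)}\le400\varepsilon^2N .
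\]
This proves $N=\Omega(k\log k)$.

For the term $\Psi$, put $k_1=\lfloor10^{-5}\varepsilon^{-2}\rfloor$.
By Lemma~\ref{lem:psi}, $\Psi(k_1,d)=\Theta(\Psi(k,d))$.
If $\lambda(k_1,d)<\lambda_0$, this is $\cO(k)$ and we are done.
Otherwise, use Eq.~\eqref{eq:hard} with $k_1$ spikes, and define $\hat I_p$ and $M$ as in the previous proof.
When the algorithm succeeds, each $p\in M$ satisfies $\sqrt\Gamma|\xi_p|\le2\varepsilon\norm{\xb}+2\norm{\om_{(p)}}$, where $\om_{(p)}$ is the noise on segment $p$.
Since
\[
\EE\big[8k_1\varepsilon^2\norm{\xb}^2+8\norm{\om}^2\big]\le8\cdot10^{-5}k_1(\Gamma+n)+8k_1n\le18k_1n,
\]
Eq.~\eqref{eq:miss} holds with $k_1$ in place of $k$.
As before, Lemma~\ref{lem:spike} gives $N=\Omega(\Psi(k_1,d))$.
\end{proof}

\section{Conclusion}

We have determined the adaptive complexity of element-wise and norm-wise estimation for diagonal matrices, and with it the number of measurements needed for adaptive sparse recovery.
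For arbitrary matrices, our element-wise bounds match unless $\varepsilon$ tends to zero more slowly than every negative power of $\log d$.
That range remains open: off-diagonal entries couple the buckets that share a query, so the analysis of Algorithm~\ref{alg:loc} does not apply.
The results concern exact oracles, and we have not tried to make the constants practical.

\begin{thebibliography}{99}
\bibitem[Baston and Nakatsukasa(2022)]{baston2022} R.~A. Baston and Y.~Nakatsukasa. Stochastic diagonal estimation: probabilistic bounds and an improved algorithm. arXiv:2201.10684, 2022.
\bibitem[Bekas et~al.(2007)]{bekas2007} C.~Bekas, E.~Kokiopoulou, and Y.~Saad. An estimator for the diagonal of a matrix. \emph{Applied Numerical Mathematics}, 57, 2007.
\bibitem[Castro(2014)]{castro2014} R.~M. Castro. Adaptive sensing performance lower bounds for sparse signal detection and support estimation. \emph{Bernoulli}, 20, 2014.
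\bibitem[Charikar et~al.(2002)]{charikar2002} M.~Charikar, K.~Chen, and M.~Farach-Colton. Finding frequent items in data streams. In \emph{ICALP}, 2002.
\bibitem[Cohen et~al.(2015)]{cohen2015} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation. In \emph{ITCS}, 2015.
\bibitem[Cover and Thomas(2006)]{cover2006} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.
\bibitem[Dharangutte and Musco(2023)]{dharangutte2023} P.~Dharangutte and C.~Musco. A tight analysis of Hutchinson's diagonal estimator. In \emph{SOSA}, 2023.
\bibitem[Hallman et~al.(2023)]{hallman2023} E.~Hallman, I.~C.~F. Ipsen, and A.~K. Saibaba. Monte Carlo methods for estimating the diagonal of a real symmetric matrix. \emph{SIAM Journal on Matrix Analysis and Applications}, 44, 2023.
\bibitem[Indyk et~al.(2011)]{ipw2011} P.~Indyk, E.~Price, and D.~P. Woodruff. On the power of adaptivity in sparse recovery. In \emph{FOCS}, 2011.
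\bibitem[Kamath and Price(2019)]{kamath2019} A.~Kamath and E.~Price. Adaptive sparse recovery with limited adaptivity. In \emph{SODA}, 2019.
\bibitem[Kunsch and Wnuk(2024)]{kunsch2024} R.~J. Kunsch and M.~Wnuk. Uniform approximation of vectors using adaptive randomized information. arXiv preprint, 2024.
\bibitem[Nakos et~al.(2018)]{nakos2018} V.~Nakos, X.~Shi, D.~P. Woodruff, and H.~Zhang. Improved algorithms for adaptive compressed sensing. In \emph{ICALP}, 2018.
\bibitem[P\u{a}tra\c{s}cu and Demaine(2006)]{patrascu2006} M.~P\u{a}tra\c{s}cu and E.~D. Demaine. Logarithmic lower bounds in the cell-probe model. \emph{SIAM Journal on Computing}, 35, 2006.
\bibitem[Price and Woodruff(2013)]{price2013} E.~Price and D.~P. Woodruff. Lower bounds for adaptive sparse recovery. In \emph{SODA}, 2013.
\bibitem[Qiu and Tong(2024)]{qiu2024} R.~Qiu and H.~Tong. Gradient compressed sensing: a query-efficient gradient estimator for high-dimensional zeroth-order optimization. In \emph{ICML}, 2024.
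\bibitem[Ye and Chang(2025)]{ye2025} H.~Ye and X.~Chang. Stochastic diagonal estimation based on matrix quadratic form oracles. arXiv:2506.15360, 2025.
\end{thebibliography}

\appendix

\section{Some Useful Lemmas}

\begin{lemma}\label{lem:gauss}
Let $\xb\sim\cN(0,\bm\Sigma)$ with $\bm\Sigma\succ0$, and let $y_s=\wb_s^\top\xb$, where the $\wb_s$ are orthonormal and each is a function of the earlier answers.
Put $\Cb_s=(\wb_a^\top\bm\Sigma\wb_b)_{a,b\le s}$.
Given $\yb^{s-1}$, the law of $y_s$ is that of the last coordinate of $\cN(0,\Cb_s)$, conditioned on the others being $\yb^{s-1}$.
Moreover, $(\yb^s)^\top\Cb_s^{-1}\yb^s$ is nondecreasing in $s$ and has mean $s$.
\end{lemma}
\begin{proof}
Given the past, the next measurement vector is fixed.
By induction, the conditional law of $\xb$ is the Gaussian law conditioned on the linear equations observed so far.
This proves the first claim.
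By the Schur complement formula, the increment of $(\yb^s)^\top\Cb_s^{-1}\yb^s$ is the squared deviation of $y_s$ from its conditional mean, divided by its conditional variance.
It is nonnegative and has mean $1$.
\end{proof}

\begin{lemma}\label{lem:lev}
Fix $\bb_1,\dots,\bb_k\in\RR^w$, and let $R$ be a uniformly random subset of $\{1,\dots,k\}$.
The expected number of $p\notin R$ for which there is no representation $\bb_p=\sum_{q\in R}\alpha_q\bb_q$ with $\norm{\bm\alpha}\le1$ is at most $2w$.
\end{lemma}
\begin{proof}
For a set $S$, let $\bm\Pi^S$ be the orthogonal projection onto the row space of the matrix with columns $\bb_q$, $q\in S$.
Then $\tr(\bm\Pi^S)\le w$, and $\bb_p=\sum_{q\in S}\bm\Pi^S_{q,p}\bb_q$ for $p\in S$.
Take $S=R\cup\{p\}$ and $\pi=\bm\Pi^S_{p,p}$.
If $\pi\le1/2$, solving for $\bb_p$ gives a representation with $\norm{\bm\alpha}^2=(\pi-\pi^2)/(1-\pi)^2\le1$.
The expected number is therefore at most
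\[
2\,\EE\sum_{p\notin R}\bm\Pi^{R\cup\{p\}}_{p,p}=2\,\EE\sum_{p\in R}\bm\Pi^R_{p,p}\le2w,
\]
where the equality holds because all subsets are equally likely.
\end{proof}

\begin{lemma}\label{lem:psi}
Let $1\le k'\le k$, $q=\log_2(2k/k')$ and $\psi(k)=\Psi(k,d)/k$.
Then $q^{-2}\le\psi(k')/\psi(k)\le q^2$.
\end{lemma}
\begin{proof}
Write $\lambda=\lambda(k,d)$ and $\lambda'=\lambda(k',d)$, so that $\lambda\le\lambda'\le q\lambda$.
Let $a=\log(2+\min\{k,\lambda\})$ and $a'=\log(2+\min\{k',\lambda'\})$.
Both are at least $\log2$.
Hence $a\le a'+\log(k/k')\le qa'$ and $a'\le a+\log q\le q^2a$.
The claim follows from $\psi(k)=1+\lambda/a$ and $\psi(k')=1+\lambda'/a'$.
\end{proof}

\section{Proof of Proposition~\ref{prop:sim}}

\begin{proof}
Let $\wb^+$ and $\wb^-$ be the positive and negative parts of $\wb$.
Draw fresh independent signs $\zeta_i$, and set $u_i^\pm=\zeta_i\sqrt{w_i^\pm}$. Then
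\[
Y=(\ub^+)^\top\Ab\ub^+-(\ub^-)^\top\Ab\ub^-
=\wb^\top\xb+2\sum_{i<l}\zeta_i\zeta_l\Ab_{i,l}\Big(\sqrt{w_i^+w_l^+}-\sqrt{w_i^-w_l^-}\Big).
\]
The products $\zeta_i\zeta_l$ are centered and orthonormal, which gives the mean and the variance bound.
For the randomly signed weights, the variance given the signs $\sigma_l$ is at most $2B^2\sum_{l\ne l'\in S}\Ab_{l,l'}^2$.
In addition, $\EE[(\wb^\top\xb)^2]\le B^2\norm{\xb_S}^2$ and $\EE[(\wb^\top\xb-\sigma_ic_ix_i)^2]\le B^2\norm{\xb_{S\setminus\{i\}}}^2$.
Adding these contributions gives Eq.~\eqref{eq:noise}.
\end{proof}

\end{document}
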